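\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\RE}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\J}{\mathbb{I}}
\newcommand{\te}{\tilde e}
\newcommand{\tp}{\tilde p}
\newcommand{\eps}{\epsilon}
\renewcommand{\qedsymbol}{$\diamondsuit$}

\begin{document}

\title[Finitary and Bayesian posterior distributions]
{A short proof of the comparison between finitary and Bayesian
posterior distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An exchangeable sequence gives rise to two posterior distributions, one for
its directing measure and one for the empirical measure of a finite
population. Bassetti bounded the Wasserstein distance between them, relying,
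beyond dimension one, on a theorem of Dudley. We give a short self-contained
proof of these bounds, including the estimate of Dudley. It uses no transport
duality and no nested partitions: Lipschitz functions are approximated on
unrelated coverings, and the errors are controlled by counting dimensions.
The constants improve, and an incorrect exponent in the bound under a moment
condition is replaced by the optimal one.
\end{abstract}

\maketitle

\section{Introduction}

Let $(\xi_i)_{i\ge1}$ be an exchangeable sequence with values in a complete
separable metric space $X$. By de Finetti's theorem there is a random
probability $\tp$ given which the $\xi_i$ are independent with law $\tp$.
A statistician who has seen $\xi(n)=(\xi_1,\dots,\xi_n)$ may draw inferences
about $\tp$, or about the observable quantity
\[
\te_N=\frac1N\sum_{i=1}^N\delta_{\xi_i}\qquad(N>n).
\]
The main result of Bassetti \cite{Bas}, contained in Lemma 4.1 and
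Propositions 4.2--4.5 of that paper, bounds the distance between the two
resulting posterior distributions. Its proof first reduces the problem to
independent observations, by a disintegration and the dual representation of
the Wasserstein distance. It then needs the mean speed of convergence of an
empirical measure. This is elementary when $X$ is finite or $X=\RE$. In the
other cases it is the real difficulty, and it is quoted from Dudley
\cite{Dud69}.

The aim of this note is to prove the whole result directly. The reduction
follows from a coupling. For the difficult step we approximate a Lipschitz
function by step functions $f_0,f_1,\dots$ on finer and finer coverings. If two
consecutive coverings have $D$ and $D'$ cells, then $f_j-f_{j-1}$ may take
$DD'$ values, which is too many for a cell-by-cell estimate. The usual remedy
is to rebuild the coverings into nested partitions. However, $f_j-f_{j-1}$
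always lies in a fixed linear space of dimension at most $D+D'$, and the
sampling error on a linear space is controlled by its dimension. The coverings
can therefore be used as they come.

Section \ref{setting} fixes the notation and lists the bounds of \cite{Bas}.
Section \ref{means} contains the estimate for linear spaces, and Section
\ref{main} contains the proofs of the bounds. All of them are obtained with
the same or better constants, except in one range of parameters, where the
printed bound is false. There we give a counterexample and prove the bound
with the optimal exponent.

We close with the relation to earlier work. Approximation at many scales,
coverings with an exceptional set and the range of scales used below come from
\cite{Dud69}. The closest later proof is that of Weed and Bach
\cite[Propositions 1 and 3--5]{WB}, which extends the one of Boissard and
Le Gouic \cite{BLG}. It constructs nested partitions, builds a transport plan
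along the resulting tree, and sums binomial deviations over the cells. The
first two steps disappear here, although those authors use them to treat
Wasserstein distances of every order, which we do not consider. Nested
partitions are also the basis of \cite{SP} and of the recent \cite{HJW}.
Kloeckner \cite{Klo} decomposes the test function, as we do, using dyadic
cubes, wavelets or Fourier series on a bounded Euclidean domain. Another route
on the cube combines the entropy integral with the metric entropy of the
Lipschitz ball \cite[Section 2.3]{CNR}; we need neither. Lemma \ref{dim} is a
standard computation in empirical process theory (see, e.g., \cite{Kol}), and
the coupling is the one that \cite[Proposition 3.2]{Bas} uses for scalar
means. What we have not found elsewhere is the use of Lemma \ref{dim} to
dispense with nesting.

\section{Finitary posterior distributions and the bounds to be proved}
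\label{setting}

Let $\PP$ be the set of Borel probabilities on $X$, and write
$\mu(f)=\int f\,d\mu$. Let $\lambda$ be a metric on $\PP$ which induces weak
convergence, is bounded by $K$, and is convex in its second argument. We use
two such metrics. For finite $X$ we take the total variation distance
$\frac12\sup_{|f|\le1}[q(f)-p(f)]$, with $K=1$. Otherwise we take the bounded
Lipschitz distance \cite[Section 11.3]{Dud02}
\[
\beta(p,q)=\sup\{q(f)-p(f):\ \|f\|_{BL}\le1\},\qquad
\|f\|_{BL}=\sup|f|+\operatorname{Lip}(f),
\]
with $K=2$. For $1\le n<N$ put $m=N-n$ and
\[
W_{n,N}=W_1\big(\mathcal L_{\tp\mid\xi(n)},\mathcal L_{\te_N\mid\xi(n)}\big)
=\inf_\Gamma\int_{\PP^2}\lambda\,d\Gamma ,
\]
where $\Gamma$ ranges over the couplings of the conditional laws of $\tp$ and
of $\te_N$ given $\xi(n)$. Inequalities between random variables are meant
almost surely.

For $p\in\PP$, let $\nu$ be the empirical measure of $m$ independent
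observations with law $p$, and set
\[
Z=\nu-p,\qquad E_m(p)=\E\,\lambda(p,\nu).
\]
Let $\mathcal N(\eps,\eta,p)$ be the least number of sets of diameter at most
$2\eps$ that cover $X$ up to a set of $p$-measure at most $\eta$. Define
\[
\Psi_k(p)^2=\sup_{0<\eps\le1}\eps^k\mathcal N(\eps,\eps^{k/(k-2)},p),
\qquad
\Delta(p)=\int_\RE\sqrt{F_p(t)(1-F_p(t))}\,dt,
\]
where, in the second formula, $X=\RE$ and $F_p$ is the distribution function
of $p$.

In \cite{Bas} the index of $\Psi_k$ is an integer, and it must be at least $3$.
Indeed $\Psi_2$ is undefined, while $\Psi_1=0$ would give in (D) below a rate
$1/N$, which fails for coin tossing. For $k\ge3$ we have $\Psi_k\ge1$, since at
least one set is needed whenever $\eps<1$. As in \cite{Bas}, a hypothesis on
$\E\Psi_k(\tp)$ includes the measurability of $\Psi_k(\tp)$.

The result of \cite{Bas} consists of the following bounds, with
$\lambda=\beta$ in the last three.
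\begin{enumerate}
\item[(A)] For every $\lambda$ as above,
$W_{n,N}\le\E[E_m(\tp)\mid\xi(n)]+nK/N$.
\item[(B)] If $X$ has $k$ points and $\lambda$ is the total variation
distance, then $W_{n,N}\le k/(4\sqrt m)+n/N$.
\item[(C)] If $X=\RE$ and $\E\Delta(\tp)<\infty$, then
\[
W_{n,N}\le m^{-1/2}\,\E[\Delta(\tp)\mid\xi(n)]+2n/N.
\]
\item[(D)] If $k\ge3$ and $\E\Psi_k(\tp)<\infty$, then
\[
W_{n,N}\le m^{-1/k}\Big(\tfrac43+4\cdot3^{2k}\,
\E[\Psi_k(\tp)\mid\xi(n)]\Big)+2n/N.
\]
\item[(E)] Let $X=\RE^d$, let $k>d\ge2$ be integers, and suppose that
$\gamma=\frac{kd}{(k-d)(k-2)}\ge1$ and $\E\|\xi_1\|^\gamma<\infty$. With
$Y_n=2\,\E[\int\|x\|^\gamma\tp(dx)\mid\xi(n)]^{1/\gamma}$,
\[
W_{n,N}\le m^{-1/k}\Big(\tfrac43+4\cdot3^{2k}\,2^{d/2}(1+Y_n)^{1/2}\Big)+2n/N.
\]
\end{enumerate}
The exception mentioned in the introduction concerns (E), which is true for
$k\ge2d$ and false for $d<k<2d$.

\section{Means of functions in a linear space}\label{means}

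Fix $p\in\PP$. For a bounded Borel function $g$, independence gives
\begin{equation}\label{var}
\E\,Z(g)^2=\frac{p(g^2)-p(g)^2}{m}.
\end{equation}
This controls all the functions of a linear space at once.

\begin{lemma}\label{dim}
Let $V$ be a finite-dimensional linear space of bounded Borel functions. There
is a random variable $S(V)\ge0$ such that $\E S(V)\le\sqrt{\dim V/m}$ and,
almost surely,
\[
|Z(g)|\le S(V)\,p(g^2)^{1/2}\le S(V)\sup|g|\qquad\text{for all }g\in V.
\]
\end{lemma}

\begin{proof}
Take a basis $(\phi_i)$ of $V$ whose elements are orthogonal in $L^2(p)$ and
have norm $1$ or $0$. In the latter case $Z(\phi_i)=0$ almost surely. Put
$S(V)^2=\sum_iZ(\phi_i)^2$. The bound on $Z(g)$ is the Cauchy--Schwarz
inequality, and $\E S(V)^2\le\dim V/m$ by \eqref{var}.
\end{proof}

\section{Comparing the two posterior distributions}\label{main}

\subsection{A bound by coupling}

\begin{lemma}\label{coupling}
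The bound {\rm(A)} holds.
\end{lemma}

\begin{proof}
The conditional law of the pair $(\tp,\te_N)$ given $\xi(n)$ is a coupling of
the two posteriors. Write $\te_N=\frac nN\te_n+\frac mN e'$, where $e'$ is the
empirical measure of $\xi_{n+1},\dots,\xi_N$. By convexity,
\[
W_{n,N}\le\E[\lambda(\tp,\te_N)\mid\xi(n)]
\le\frac{nK}N+\E[\lambda(\tp,e')\mid\xi(n)].
\]
Given $(\tp,\xi(n))$, the variables $\xi_{n+1},\dots,\xi_N$ are independent
with law $\tp$. So the last term equals $\E[E_m(\tp)\mid\xi(n)]$.
\end{proof}

It remains to bound $E_m(p)$ for a fixed $p$.

\subsection{The case of a finite space}

\begin{proposition}\label{finite}
In the setting of {\rm(B)}, $E_m(p)\le\frac12\sqrt{(k-1)/m}$. Hence {\rm(B)}
holds.
\end{proposition}

\begin{proof}
The space $V=\{g:p(g)=0\}$ has dimension $k-1$. If $|f|\le1$, then $g=f-p(f)$
lies in $V$ and $p(g^2)\le1$, so $Z(f)=Z(g)\le S(V)$. Thus
$\lambda(p,\nu)\le S(V)/2$. Apply Lemmas \ref{dim} and \ref{coupling}, and
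note that $2\sqrt{k-1}\le k$.
\end{proof}

\subsection{The case of the real line}

This case was already short. The computation is the classical one (see
\cite{BGM,Bas}), with an integration by parts in place of the facts on
transport distances quoted in \cite{Bas}.

\begin{proposition}\label{line}
If $X=\RE$, $\lambda=\beta$ and $\Delta(p)<\infty$, then
$E_m(p)\le\Delta(p)/\sqrt m$. Hence {\rm(C)} holds.
\end{proposition}

\begin{proof}
By \eqref{var} with $g=\J_{(-\infty,t]}$, we have
$\E\int|F_\nu-F_p|\,dt\le\Delta(p)/\sqrt m$. If $\|f\|_{BL}\le1$, then
\[
Z(f)=-\int f'\,(F_\nu-F_p)\,dt\le\int|F_\nu-F_p|\,dt.
\]
There are no boundary terms, because $f$ is bounded and $F_\nu-F_p$ vanishes
at $\pm\infty$. Take the supremum over $f$ and apply Lemma \ref{coupling}.
\end{proof}

\subsection{The case of a Polish space}

\begin{proposition}\label{polish}
Let $\lambda=\beta$ and $k\ge3$. If $\Psi_k(p)<\infty$, then
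\begin{equation}\label{key}
E_m(p)\le24\,\big(\Psi_k(p)^2/m\big)^{1/k}.
\end{equation}
Hence {\rm(D)} holds, and its bracket can be replaced by
$24\,\E[\Psi_k(\tp)^{2/k}\mid\xi(n)]$.
\end{proposition}

\begin{proof}
Put $\delta=(\Psi_k(p)^2/m)^{1/k}$. Since $\beta\le2$, we may assume
$\delta<1$. Let $\eps_j=2^{-j}\delta^{1-2/k}$. As $\delta<\eps_0<1$, there is
$J\ge0$ with $\delta\le\eps_J<2\delta$.

For $0\le j\le J$, the definition of $\Psi_k$ provides at most
$m(\delta/\eps_j)^k$ sets of diameter at most $2\eps_j$ which leave uncovered
a mass at most $\eps_j^{k/(k-2)}\le2^{-j}\delta$. Taking closures and removing
overlaps, we make the sets of each covering Borel and disjoint. Let $G$ be the
set of points covered at every level, so that $p(G^c)\le2\delta$. Let $V_j$ be
the span of the functions $\J_{A\cap G}$, with $A$ in the $j$th covering. Then
\[
\dim V_0\le m(\delta/\eps_0)^k=m\delta^2,\qquad
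\dim(V_{j-1}+V_j)\le2m(\delta/\eps_j)^k.
\]

Given $f$ with $\|f\|_{BL}\le1$, let $f_j\in V_j$ be equal, on each nonempty
$A\cap G$, to the average of the infimum and the supremum of $f$ on that set.
Then $|f\J_G-f_j|\le\eps_j$ everywhere, and
\[
|f_0|\le1,\qquad|f_j-f_{j-1}|\le3\eps_j,\qquad
|f-f_J|\le h:=2\delta+\J_{G^c}.
\]
Writing $f=(f-f_J)+f_0+\sum_{j=1}^J(f_j-f_{j-1})$, we get from Lemma \ref{dim}
\[
Z(f)\le\nu(h)+p(h)+S(V_0)+3\sum_{j=1}^J\eps_j\,S(V_{j-1}+V_j).
\]
The right-hand side does not depend on $f$, so it bounds $\beta(p,\nu)$. Take
expectations. Since $\E\nu(h)=p(h)\le4\delta$, $\delta/\eps_j\le2^{j-J}$ and
$k/2-1\ge1/2$,
\[
E_m(p)\le8\delta+\delta+3\sqrt2\,\delta\sum_{j=1}^J(\delta/\eps_j)^{k/2-1}
\le\Big(9+\frac{3\sqrt2}{1-2^{-1/2}}\Big)\delta<24\,\delta.
\]
This is \eqref{key}. The rest follows from Lemma \ref{coupling}, because
$\Psi_k^{2/k}\le\Psi_k$ and $24\le4\cdot3^{2k}$.
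\end{proof}

\begin{remark}
The proof does not require $k$ to be an integer. For every real $k>2$ it gives
\eqref{key} with $9+3\sqrt2/(1-2^{1-k/2})$ in place of $24$. For bounded
spaces and coverings with no exceptional set, a bound of this form is
\cite[Corollary 1.2]{BLG}.
\end{remark}

\subsection{The Euclidean case under a moment condition}

The passage from moments to coverings goes back to \cite{Dud69}.

\begin{proposition}\label{euclid}
Under the hypotheses of {\rm(E)},
\begin{equation}\label{moment}
W_{n,N}\le24\,(1+Y_n)^{d/k}\,m^{-1/k}+2n/N.
\end{equation}
In particular, {\rm(E)} holds when $k\ge2d$.
\end{proposition}

\begin{proof}
Let $R=R(p)=(\int\|x\|^\gamma p(dx))^{1/\gamma}<\infty$ and $0<\eps\le1$. By
Markov's inequality, the mass outside the closed ball with centre $0$ and
radius $r=R\eps^{1-k/d}$ is at most $\eps^{\gamma(k-d)/d}=\eps^{k/(k-2)}$.
Take a maximal subset of this ball with mutual distances greater than $\eps$.
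The balls of radius $\eps/2$ around its points are disjoint, so by comparing
volumes it has at most $(1+2r/\eps)^d$ points. The closed balls of radius
$\eps$ around them cover the ball of radius $r$. Therefore
\begin{equation}\label{psi}
\Psi_k(p)^2\le\sup_{0<\eps\le1}(\eps^{k/d}+2R)^d=(1+2R)^d,
\end{equation}
and \eqref{key} gives $E_m(p)\le24(1+2R)^{d/k}m^{-1/k}$. Since $d/k<1$ and
$\gamma\ge1$, Jensen's inequality yields
$\E[(1+2R(\tp))^{d/k}\mid\xi(n)]\le(1+Y_n)^{d/k}$. Apply Lemma \ref{coupling}.
\end{proof}

The complements to (C)--(E) follow as in \cite{Bas}.

\begin{corollary}
Under the respective hypotheses of {\rm(C)}, {\rm(D)} and {\rm(E)}, the
sequences $\E[\Delta(\tp)\mid\xi(n)]$, $\E[\Psi_k(\tp)\mid\xi(n)]$ and $Y_n$
are almost surely bounded in $n$. Moreover, for $\eps>0$,
\[
\eps\,P\{W_{n,N}>\eps\}\le\E W_{n,N}\le Cm^{-a}+2n/N,
\]
where $a=1/2$ and $C=\E\Delta(\tp)$ in case {\rm(C)}, while $a=1/k$ and
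$C=24\,(1+2(\E\|\xi_1\|^\gamma)^{1/\gamma})^{d/k}$ in case {\rm(E)}.
\end{corollary}

\begin{proof}
The first two sequences and $Y_n^\gamma$ are nonnegative martingales, so they
converge almost surely to finite limits. For the second assertion, take
expectations in (C) and in \eqref{moment}, and use the inequalities of Jensen
and Markov.
\end{proof}

\subsection{Examples}

The first example recovers the criteria of \cite[Corollaries 1 and 2]{Bas}.
The second settles the remaining range of (E), by the standard observation
that an empirical measure has a small support (see \cite{Dud69} and
\cite[Proposition 6]{WB}).

\begin{example}[Real observations]
If $p$ is supported by $[-M,M]$, then $\Delta(p)\le M$. In general, for $s>0$,
the Cauchy--Schwarz inequality with weight $t^{1+s}$ gives
\[
\Delta(p)\le1+\int_1^\infty\sqrt{2p\{|x|\ge t\}}\,dt
\le1+\Big(\frac{2}{s(2+s)}\int|x|^{2+s}p(dx)\Big)^{1/2}.
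\]
Hence $\E\Delta(\tp)\le1+\big(\frac{2}{s(2+s)}\E|\xi_1|^{2+s}\big)^{1/2}$.
\end{example}

\begin{example}[Uniform distribution on a grid]
Let $L$ be even and let $\tp=p$ be the nonrandom uniform distribution on
$\{1,\dots,L\}^d$. Take $n=1$ and $N=L^d/2$. The function
\[
f(x)=\tfrac12\min\{1,\operatorname{dist}(x,\{\xi_1,\dots,\xi_N\})\}
\]
satisfies $\|f\|_{BL}\le1$, vanishes on the sample, and equals $1/2$ on at
least half of the grid. So $\beta(p,\te_N)\ge1/4$. Since the posterior of
$\tp$ is the point mass at $p$, it follows that $W_{1,N}\ge1/4$.

On the other hand $Y_1\le2\sqrt d\,L$. For every constant $C$ and every
$0\le b<d/k$, therefore,
\[
C(1+Y_1)^b(N-1)^{-1/k}+2/N\longrightarrow0\qquad(L\to\infty).
\]
Thus the exponent $d/k$ in \eqref{moment} cannot be lowered. Taking $b=1/2$
shows that (E) fails whenever $d<k<2d$, a range in which $\gamma>1$; for
instance, it fails for $d=2$, $k=3$, $\gamma=6$. The cause is inequality (9) of
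\cite{Bas}, in which the factor $1+2R$ lacks the power $d$ that it has in
\eqref{psi}. The rate $m^{-1/k}$ and the moment hypothesis of (E) are not
affected.
\end{example}

\end{document}
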